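# Sharp Scaling Laws for Dominant-Strategy Information Elicitation with Pre-Trained Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are increasingly asked to produce text that their supervisors cannot check. Paying each agent the mutual information between its report and a peer's would make honesty a dominant strategy. A pre-trained model can estimate this payment, but existing mechanisms of this kind only make honesty an equilibrium. We determine the cost of recovering dominance. Suppose reports have $n$ bits and pointwise mutual information is at most $M$ bits. We turn any pre-trained model into a mechanism that uses $\tilde O(2^M n^2)$ tasks, makes truth-telling dominant, and pays the mutual information, up to a chosen constant error and a term controlled by the model's excess loss. We prove that $\Omega(2^M n^2)$ tasks are necessary with bounded payments, even with a perfect model. For memoryless sources of $n$ tokens and a fixed error per token, we find the exponent for every source. It is half the Gács–Körner common information, and polynomially many tasks suffice when this is zero.

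## 1. Introduction

Overseeing capable language models requires rewards that favor informative answers without consulting a ground truth. One candidate is the mutual information between the answers of two agents. By data processing, an agent cannot raise it by distorting its answer, whatever its peer does (Kong & Schoenebeck, 2019). This last clause matters for oversight, since the peer is no more trusted than the agent.

Mutual information between texts is hard to estimate from samples. Anonymous (2024) therefore proposed computing it with a pre-trained model, using the Difference of Entropies (DoE) estimator. From a birthday bound, they argued that implementability of $M$-bit tasks emerges with the corpus size $N$, with a barrier near $M=2\log N$.

Their incentive guarantee concerns the ideal payment and does not carry over to DoE, even with a perfect model. If the peer writes in a code, DoE rewards the agent for adopting the same code. Pre-training on honest text cannot reveal that code, so the mechanism must deal with it using the tasks it is currently scoring. We call these *live tasks*, and ask how many are needed. Our contributions are:

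- **A mechanism.** Any pre-trained model yields an approximately dominant-strategy mutual information mechanism with $\tilde O(2^Mn^2)$ live tasks. We assume no structure on the prior and no computational limit on the agents (Theorem 4.3).
- **A matching lower bound.** No amount of pre-training reduces the requirement below $\Omega(2^Mn^2)$. Thus $k$ live tasks support $\log(k/n^2)\pm O(\log\log k)$ bits (Theorem 4.4, Corollary 4.6).
- **A computational barrier.** If learning parity with noise is hard, some one-bit tasks have no efficient implementation (Proposition 4.5).
- **An exact exponent for memoryless tasks.** These need $2^{Cn/2\pm O(\sqrt n)}$ live tasks, where $C$ is the common information per token. When $C=0$, linearly many bits can be elicited in polynomial time (Theorem 5.1).

## 2. Background and Related Work

**Elicitation with Language Models:** With a known prior, scoring rules make truth-telling an equilibrium (Miller et al., 2005). Lu et al. (2024) and Qiu et al. (2026) obtain equilibrium guarantees with a language model in place of the prior. Anonymous (2024) and Robertson & Koyejo (2026) extend the estimation barrier of McAllester & Stratos (2020) to $f$-mutual information. That barrier applies to distribution-free estimators. It does not constrain a designer who knows the prior.

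**Dominant Strategies from Finitely Many Tasks:** Kong (2020) achieves exact dominance without a prior, using twice as many tasks as there are signals. Kong (2026) proves this optimal; see also Aznag et al. (2026). For $n$-bit reports it means $2^{n+1}$ tasks. Learning the joint law of the reports (Shnayder et al., 2016) is also exponential in $n$. Schoenebeck & Yu (2020) handle large signal spaces, obtaining approximate strong truthfulness with finitely many tasks and dominance with infinitely many. Frongillo (2026) studies deviations coordinated across tasks.

**Techniques:** Our mechanism applies the revelation principle (Myerson, 1979) to an unknown peer strategy. Guessing one player's answers on a random sample and letting the other best respond comes from algorithms for free games (Aaronson et al., 2014; see also Lipton et al., 2003). We combine it with importance sampling (see Chatterjee & Diaconis, 2018) and a standard variational bound (Poole et al., 2019). Gao et al. (2019) identified the danger of agents coordinating on shared features of a task. Section 5 draws on Gács & Körner (1973), Witsenhausen (1975), low-degree approximation (Linial et al., 1993), and sublinear estimation of explained variance (Kong & Valiant, 2018).

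**Contribution:** To our knowledge, this is the first dominant-strategy guarantee for a general pre-trained model with a number of tasks polynomial in the report length, and the first matching lower bound for a designer who knows the prior.

## 3. Information Elicitation Mechanisms

### 3.1. Notation and Setting

Two agents complete $k$ tasks under a fixed instruction. On each task they receive signals $X,Y\in\mathcal Y=\{0,1\}^n$ with joint law $p$. A strategy is a channel $\theta:\mathcal Y\to\Delta_{\mathcal Y}$, and $\tau$ is the truthful strategy. The reports are $X'=\theta_1\circ X$ and $Y'=\theta_2\circ Y$.

Logarithms are in base two. The pointwise mutual information is
$$i(x,y)=\log\frac{p(x,y)}{p(x)p(y)}.$$
We call $p$ an *$M$-bit task* if $i\le M$ on its support.

A *pre-trained model* is a joint law $\pi$ on $\mathcal Y^2$, such as a language model on concatenated pairs. We assume its marginals have full support, which an arbitrarily small perturbation ensures. Its error is the total variation distance $\eta=\mathrm{TV}(p,\pi)$. By Pinsker's inequality, $\eta$ is at most the square root of the excess log loss $\mathrm{KL}(p\|\pi)$.

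### 3.2. Mechanism Definition

A mechanism is a randomized map from all reports to payments. Let $U(\theta_1,\theta_2)$ be agent 1's expected payment. We state everything for agent 1. Agent 2 is treated by exchanging roles, and further agents by assigning each a peer.

**Definition 3.1.** A mechanism *$\varepsilon$-implements* mutual information for $p$ if, for all $\theta_1,\theta_2$:

- **(D)** Dominance: $U(\theta_1,\theta_2)\le U(\tau,\theta_2)+\varepsilon$.
- **(S)** Soundness: $U(\theta_1,\tau)\le I(\theta_1\circ X;Y)+\varepsilon$.
- **(V)** Value: $U(\tau,\tau)\ge I(X;Y)-\varepsilon$.

By (S) and (V), discarding $b$ bits about an honest peer's signal costs at least $b-2\varepsilon$. The ideal payment $I(X';Y')$ satisfies all three conditions with $\varepsilon=0$. When $\pi=p$, the DoE score $\log(\pi(y|x)/\pi(y))$ satisfies (S) and (V) with one task. The difficulty lies in (D).

### 3.3. Making DoE Dominant Using Live Tasks

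We let the mechanism play the agent's best response on its behalf. The peer has $2^{n2^n}$ deterministic strategies, so we cannot learn which one it uses. However, a near-best response is determined by what the peer *would* say on about $2^Mn$ texts sampled from the model. Those answers take about $2^Mn^2$ bits to describe, and the mechanism can fit them.

Fix $M\ge1$ and $0<\varepsilon\le1$, and set
$$D=2^M,\qquad \alpha=\varepsilon/4,\qquad B=\log(1+D/\alpha),$$
$$L=\lceil 512\,nDB^2/\varepsilon^2\rceil,\qquad m=\lceil 64\,nLB^2/\varepsilon^2\rceil,$$
$$K(x,y)=\min\{\pi(y|x)/\pi(y),\,D\}.$$
The mechanism collects reports $(x'_t,y'_t)$ on $k=2m$ tasks and proceeds as follows.

1. **Normalize DoE** using the peer's first $m$ reports:
$$\hat Z(a)=\alpha+\frac1m\sum_{t\le m}K(a,y'_t),\qquad S(a,y)=\log\frac{\alpha+K(a,y)}{\hat Z(a)}.$$
2. **Sample landmarks** $\tilde y_1,\dots,\tilde y_L$ independently from the model's marginal for $Y$.
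3. **Form responses.** Each $z\in\mathcal Y^L$ is a guess at the peer's reports on the landmarks. With ties broken lexicographically, let
$$h_z(x)=\arg\max_{a\in\mathcal Y}\sum_{l\le L}K(x,\tilde y_l)\,S(a,z_l).$$
4. **Pay the best fit** on the remaining tasks:
$$T=\max_{z\in\mathcal Y^L}\ \frac1m\sum_{t>m}S\big(h_z(x'_t),y'_t\big).$$

The agents are never queried on the landmarks.

## 4. Theoretical Analysis

### 4.1. Basic Results

We use two standard assumptions. All proofs are in Appendix A.

**Assumption 4.1.** Signal pairs on different tasks are independent draws from $p$.

**Assumption 4.2.** Each agent applies one channel to every task, with independent private randomness.

**Theorem 4.3.** *Let $p$ be any prior and $\pi$ any model. Put $\delta=\Pr[i(X,Y)>M]$ and $\varepsilon'=\varepsilon+20B(\eta+\delta)$. The mechanism of Section 3.3 uses*
$$k=O\big(2^Mn^2B^4/\varepsilon^4\big)$$
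*tasks and pays in $[-B,B]$, where $B=O(M+\log(1/\varepsilon))$. For all $\theta_1,\theta_2$:*

1. *$U(\theta_1,\theta_2)\le U(\tau,\theta_2)+\varepsilon'$. This holds even if agent 1 chooses all its reports jointly after seeing all its signals.*
2. *$U(\theta_1,\theta_2)\le I(X';Y')+\varepsilon$.*
3. *$U(\tau,\tau)\ge\mathbb E\min\{i(X,Y),M\}-\varepsilon'$.*

*In particular, it $(\varepsilon+20B\eta)$-implements mutual information for every $M$-bit task.*

Part 2 is stronger than (S). Even if both agents deviate and the model is arbitrarily wrong, they are overpaid by at most $\varepsilon$. Hence, on an $M$-bit task, no profile beats mutual honesty by more than $2\varepsilon'$. The model need only be accurate on average over honest text, and its error is amplified by $O(B)$ rather than by $2^M$.

### 4.2. Limitations of Pre-Training

The next two results allow the mechanism to be designed with full knowledge of $p$.

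**Theorem 4.4.** *Let $1\le J\le M$ be integers with $r=\lfloor (n-M)/(2J)\rfloor\ge1$. There are an $M$-bit task with $I(X;Y)=M$ and a strategy $\lambda$ with $I(\lambda\circ X;Y)=M-J$ for which the following holds. If a mechanism satisfies (D), pays in $[-R,R]$, and uses $k\le 2^{M-J}r^2/24$ tasks, then*
$$U(\lambda,\tau)\ge U(\tau,\tau)-\varepsilon-2R\beta,\qquad \beta=2k\,2^{-Jr/2}+2^{M-r^2/4}.$$

Taking $J=1$ gives the lower bound $\Omega(2^Mn^2)$. Larger $J$ shows how much can be lost. When $M>\lceil\log k\rceil$ and reports are long, the agent can discard all but $\lceil\log k\rceil$ bits at a cost of about $\varepsilon$.

The hard task is symmetric and efficiently samplable, and distinct signals in its support induce distinct beliefs. The agents can re-encode it using a secret of order $2^Mn^2$ bits without changing the law of their reports. When $J=1$, each live task reveals one linear equation about that secret.

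The maximization in Section 3.3 is an exhaustive search. Under a standard assumption, no general efficient replacement exists. The *learning parity with noise* (LPN) assumption at rate $\mu\in(0,1/2)$ concerns samples $(u,u\cdot s+e)$, with a fixed uniform secret $s\in\mathbb F_2^r$, fresh uniform $u$, and $e\sim\mathrm{Bernoulli}(\mu)$. It says that no polynomial-time algorithm distinguishes these from uniform samples with non-negligible advantage (Blum et al., 1993).

**Proposition 4.5.** *Assume LPN at rate $\mu$, and fix $\varepsilon<(1-H_2(\mu))/3$, where $H_2$ is binary entropy. There is an explicit family of one-bit tasks that no polynomial-time mechanism with polynomially bounded payments $\varepsilon$-implements.*

### 4.3. Scaling Law and Implementability

Let $k^*(M,n,\varepsilon)$ be the least $k$ such that every $M$-bit task on $n$-bit signals has a $k$-task $\varepsilon$-implementation, designed for that task, with payments of magnitude at most $2^{n/8}$.

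**Corollary 4.6.** *Fix $0<\varepsilon\le1/4$. For all sufficiently large $n$ and all integers $1\le M\le n/20$,*
$$\frac{2^Mn^2}{250}\ \le\ k^*(M,n,\varepsilon)\ \le\ O_\varepsilon\big(2^Mn^2M^4\big).$$

Without information about the prior, the dependence on $n$ is exponential.

**Proposition 4.7.** *A single mechanism with payments in $[-R,R]$ that $\frac14$-implements every one-bit task needs $k\ge 2^{n/2}/(2\sqrt R)$.*

These results separate the two resources. The corpus enters Theorem 4.3 only through $\eta$. For example, if $p$ lies in a known class of $2^s$ models, maximum likelihood on $N$ honest pairs has the standard rate $\mathbb E\eta=O(\sqrt{s/N})$. Then $N=O(sB^2/\varepsilon^2)$ suffices for expected error $O(\varepsilon)$, which is polynomial in $M$. Pre-training removes the exponential dependence on report length. The exponential dependence on shared information remains in the worst case, and must be paid in live tasks.

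## 5. Memoryless Tasks

A particular task may need far less than the worst case. We settle the exponent for every source of independent token pairs.

Let $\nu$ be a law on $\mathcal A^2$, where $\mathcal A$ is finite, with full-support marginals and mutual information $\iota>0$. Take $\mathcal Y=\mathcal A^n$ and $p=\nu^{\otimes n}$. The support of $\nu$ is a bipartite graph, and both agents know the connected component containing their token pair. The entropy $C$ of this component is the Gács–Körner common information.

**Theorem 5.1.** *Fix $\nu$ and $0<\varepsilon<\iota/3$. Let $k_n$ be the least number of tasks in an $\varepsilon n$-implementation for $\nu^{\otimes n}$ with payments of magnitude at most $2^{\sqrt n}$. Then*
$$\log k_n=\tfrac12Cn\pm O(\sqrt n).$$
*The upper bound is attained with payments in $[0,\iota n]$. If $C=0$, polynomially many tasks and polynomial time suffice.*

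The constants and the degree of the polynomial depend on $\nu$ and $\varepsilon$. For these sources the birthday threshold $2\log k$ is correct, but the quantity it limits is common information. Identical uniform bit strings need about $2^{n/2}$ tasks. If each bit of one copy is flipped with any fixed probability in $(0,1/2)$, polynomially many suffice, although the mutual information is still linear in $n$.

## 6. Conclusions and Limitations

An accurate pre-trained model can implement the mutual information mechanism in approximately dominant strategies, at a worst-case cost of $\tilde\Theta(2^Mn^2)$ live tasks. The bounds differ by a factor $M^4$, and we have not determined the optimal dependence on $\varepsilon$. The peer must use one channel across tasks, and the lower bounds need a bound on payments. The general mechanism is not efficient. The memoryless mechanism uses the exact token law, and we prove its soundness only against an honest peer. We ran no experiments, and it remains open where natural text falls between these regimes.

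## A. Omitted Proofs

### A.1. Proof of Theorem 4.3

We need three lemmas. The first is a standard maximal inequality.

**Lemma A.1.** *For each $j$ in a set of size at most $e^\Lambda$, let $W_{j1},\dots,W_{j\ell}$ be independent, with $|W_{jt}|\le c$ and $\mathbb EW_{jt}^2\le\sigma^2$. If $\ell\ge\Lambda c^2/\sigma^2$, then*
$$\mathbb E\max_j\frac1\ell\sum_t(W_{jt}-\mathbb EW_{jt})\le2\sigma\sqrt{\Lambda/\ell}.$$

*Proof.* Put $s=\sqrt{\Lambda/(\ell\sigma^2)}\le1/c$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{s(W_{jt}-\mathbb EW_{jt})}\le e^{s^2\sigma^2}$. Jensen's inequality and a sum over $j$ bound the left side by $(\Lambda+\ell s^2\sigma^2)/(s\ell)$. ∎

The second lemma shows that Steps 2–4 make truth-telling nearly dominant for any bounded score. For a fixed score $S$, define
$$V(\theta_1,\theta_2)=\mathbb E\max_a\mathbb E[S(a,Y')\mid X'].$$
Since $X'-X-Y'$ is a Markov chain, Jensen's inequality gives $V(\theta_1,\theta_2)\le V(\tau,\theta_2)$. Also define
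$$\Delta=\mathbb E\sum_y\big|p(y|X)-\pi(y)K(X,y)\big|.$$

**Lemma A.2.** *Run Steps 2–4 with any fixed $S:\mathcal Y^2\to[-B,B]$.*

*(a) $\mathbb ET\le V(\theta_1,\theta_2)+\varepsilon/4$. For a joint deviation by agent 1, $\mathbb ET\le V(\tau,\theta_2)+\varepsilon/4$.*

*(b) If $\theta_1=\tau$, then $\mathbb ET\ge V(\tau,\theta_2)-\varepsilon/4-2B\Delta$.*

*Proof.* (a) Condition on the landmarks and on agent 1's reports. For each $z$, the $m$ terms $S(h_z(X'_t),Y'_t)$ are independent. The mean of term $t$ is at most $\max_a\mathbb E[S(a,Y'_t)\mid X'_t]$. There are $2^{nL}$ choices of $z$. Lemma A.1 with $c=\sigma=B$ and $\Lambda=nL$ bounds the expected excess by $2B\sqrt{nL/m}\le\varepsilon/4$. Averaging gives the first claim.

For a joint deviation, condition instead on the landmarks and on all of agent 1's signals and coins. The terms are again independent, with means at most $\max_a\mathbb E[S(a,Y'_t)\mid X_t]$. The same bound applies.

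(b) For the analysis only, draw $z^*_l\sim\theta_2(\tilde y_l)$ independently. For fixed $x$, let
$$g_x(a)=\mathbb E[S(a,Y')\mid X=x],\qquad \hat g_x(a)=\frac1L\sum_lK(x,\tilde y_l)S(a,z^*_l).$$
The summands of $\hat g_x(a)$ are independent and bounded by $DB$. Their second moments are at most $DB^2$, because $\sum_y\pi(y)K(x,y)\le1$. Apply Lemma A.1 over all $a$ and both signs, with $\Lambda=2n$. Since $L\ge2nD$,
$$\mathbb E\max_a|\hat g_x(a)-\mathbb E\hat g_x(a)|\le2B\sqrt{2nD/L}\le\varepsilon/8.$$
The bias satisfies
$$|\mathbb E\hat g_x(a)-g_x(a)|\le B\sum_y|p(y|x)-\pi(y)K(x,y)|.$$
Since $h_{z^*}(x)$ maximizes $\hat g_x$,
$$g_x(h_{z^*}(x))\ge\max_ag_x(a)-2\max_a|\hat g_x(a)-g_x(a)|.$$
The payment $T$ is at least its value at $z^*$, and $(\tilde y,z^*)$ is independent of the scored tasks. So $\mathbb ET\ge\mathbb E\,g_X(h_{z^*}(X))$, and the three bounds give the claim. ∎

We will twice use the inequality
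$$\log u\le2B(1-1/u)_+\qquad(0<u\le2^B).\tag{1}$$
For $u>1$ it follows from $\ln u/(1-1/u)\le\ln u+1$ and $B\ge2$. For $u\le1$ it is immediate.

**Lemma A.3.** *Let $(X,Y)\sim p$ and $Z_0(x)=\alpha+\sum_yp(y)K(x,y)$. Then $\Delta\le6\eta+2\delta$, and*
$$\mathbb E\log\frac{\alpha+K(X,Y)}{Z_0(X)}\ge\mathbb E\min\{i,M\}-\log(1+\alpha)-7B\eta.$$

*Proof.* Put $s_1=\pi(Y|X)/p(Y|X)$ and $s_2=\pi(Y)/p(Y)$. The quantity $\mathbb E(1-s_1)_+$ is the total variation distance between $p(x,y)$ and $p(x)\pi(y|x)$. By the triangle inequality through $\pi$, it is at most $2\eta$. Both $\mathbb E(1-s_2)_+$ and $\mathbb E(1-1/s_2)_+$ are at most the distance between the marginals for $Y$, hence at most $\eta$.

The measure $\pi(\cdot)K(x,\cdot)$ has mass at most one. Its ratio to $p(\cdot|x)$ at $(X,Y)$ is $\min\{s_1,s_22^{M-i}\}$. Therefore
$$\Delta\le2\,\mathbb E\big(1-\min\{s_1,s_22^{M-i}\}\big)_+\le2(2\eta+\eta+\delta).$$

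Next let $u=2^{\min\{i,M\}}/(\alpha+K(X,Y))\le2^B$. Since $K(X,Y)=\min\{2^is_1/s_2,2^M\}$, we have $1/u\ge\min\{1,s_1/s_2\}$. Thus
$$(1-1/u)_+\le(1-s_1)_++(1-1/s_2)_+,$$
and (1) gives $\mathbb E\log u\le6B\eta$.

Finally, $\log Z_0$ ranges over an interval of length $B$, and $\sum_x\pi(x)K(x,y)\le1$ for every $y$. Hence
$$\mathbb E_p\log Z_0(X)\le\mathbb E_\pi\log Z_0(X)+B\eta\le\log(1+\alpha)+B\eta.$$
Combining the last two estimates proves the claim. ∎

*Proof of Theorem 4.3.* Both $\alpha+K$ and $\hat Z$ lie in $[\alpha,\alpha+D]$, so $|S|\le B$. The score depends only on the peer's first $m$ reports. We apply Lemma A.2 conditionally on these reports and then average.

*Part 1.* Lemmas A.2 and A.3 bound the gain from any deviation by $\varepsilon/2+2B(6\eta+2\delta)\le\varepsilon'$.

*Part 2.* Let $Z(a)=\alpha+\mathbb EK(a,Y')$. For each $a$, the function $y\mapsto\Pr[Y'=y](\alpha+K(a,y))/Z(a)$ is a probability distribution. By nonnegativity of relative entropy,
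$$\mathbb E\Big[\log\frac{\alpha+K(a,Y')}{Z(a)}\,\Big|\,X'\Big]\le\mathrm{KL}(P_{Y'|X'}\|P_{Y'}).$$
Consequently
$$V(\theta_1,\theta_2)\le I(X';Y')+\max_a\log\frac{Z(a)}{\hat Z(a)}.$$
The ratio $\hat Z(a)/Z(a)$ is an average of independent variables in $[0,2^B]$ with mean one, hence with second moment at most $2^B$. Apply Lemma A.1 to their negatives, together with the zero family, using $\Lambda=2n$. With (1), this gives
$$\mathbb E\max_a\log\frac{Z(a)}{\hat Z(a)}\le4B\sqrt{2^{B+1}n/m}\le\varepsilon/4.$$
Here $2^{B+1}\le9D/\varepsilon$ and $m\ge2^{15}n^2DB^4/\varepsilon^4$, which also verify the lemma's hypothesis. Lemma A.2(a) completes Part 2.

*Part 3.* Under mutual honesty $\mathbb E\hat Z(x)=Z_0(x)$, so $\mathbb E\log\hat Z(x)\le\log Z_0(x)$. Choose $a=X$ in the definition of $V$. Lemmas A.2(b) and A.3 give
$$U(\tau,\tau)\ge\mathbb E\min\{i,M\}-\log(1+\varepsilon/4)-\varepsilon/4-19B\eta-4B\delta,$$
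which implies the claim. ∎

### A.2. Proof of Theorem 4.4

Linear independence of random rank-one matrices is studied by Randriambololona (2015). The following elementary bound is enough here.

**Lemma A.4.** *Let $\Omega\subseteq\mathbb F_q^{r\times r}$ be a subspace of dimension at most $r^2/4$. For independent uniform $u,v\in\mathbb F_q^r$, we have $\Pr[uv^\top\in\Omega]\le2q^{-r/2}$.*

*Proof.* Call $u$ heavy if the subspace $\Omega_u=\{v:uv^\top\in\Omega\}$ has dimension at least $r/2$. If $u_1,\dots,u_j$ are linearly independent and heavy, then $\Omega$ contains the direct sum of the spaces $u_l\otimes\Omega_{u_l}$. This forces $j\le r/2$. So the heavy vectors lie in a subspace of dimension at most $r/2$, and have probability at most $q^{-r/2}$. For any other $u$, we have $\Pr[v\in\Omega_u]\le q^{-r/2}$. ∎

*Proof of Theorem 4.4.* **The task.** Let $q=2^J$ and
$$X=(w,u,u',a),\qquad Y=(w,v,v',b),$$
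where $w\in\{0,1\}^{M-J}$, $u,u',v,v'\in\mathbb F_q^r$, and $a,b\in\mathbb F_q$. The variables are uniform subject to
$$a+b=u\cdot v'+u'\cdot v.\tag{2}$$
Each signal has $M+2Jr\le n$ bits, and we pad it with zeros. On the support, $p(y|x)=q^{-2r}$ and $p(y)=2^{-M}q^{-2r}$, so $i=M$.

Let $\lambda$ replace $a$ by a fresh uniform element. Given $w$, its output is independent of $Y$. Hence $I(\lambda\circ X;Y)=M-J$.

**A secret code.** Fix matrices $H=(H_w)_w$ in $\mathbb F_q^{r\times r}$. Let $\theta_1^H$ replace $u'$ by $u'+H_w^\top u$, and let $\theta_2^H$ replace $v'$ by $v'+H_wv$. Together they add $2u^\top H_wv=0$ to the right side of (2). They therefore permute the support and preserve $p$. By (D),
$$U(\tau,\tau)=U(\theta_1^H,\theta_2^H)\le U(\tau,\theta_2^H)+\varepsilon.\tag{3}$$

**Hiding the code.** Draw $H$ uniformly. In terms of reported values, a pair of reports is equivalent to the tuple $(w,u,u',a,v,v')$ together with the residual
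$$d=a+b+u\cdot v'+u'\cdot v.$$
Under $(\lambda,\tau)$, all tuples and residuals are independent and uniform. Under $(\tau,\theta_2^H)$, the tuples are independent and uniform for every $H$, and so are independent of $H$. The residuals are $d_t=u_t^\top H_{w_t}v_t$.

Suppose that, for each $w$, the matrices $u_tv_t^\top$ with $w_t=w$ are linearly independent. Then the linear map $H\mapsto(d_t)_t$ is onto, so the residuals are uniform given the tuples. The total variation distance between the two laws of reports is thus at most the probability that this condition fails.

The number of tasks with a given $w$ is binomial with mean at most $r^2/24$. A binomial variable reaches a level $s$ that is at least six times its mean with probability at most $2^{-s}$. So some count reaches $r^2/4$ with probability at most $2^{M-r^2/4}$.

For each $t$, consider the event that fewer than $r^2/4$ earlier tasks share $w_t$ and that $u_tv_t^\top$ lies in the span of their matrices. By Lemma A.4 it has probability at most $2q^{-r/2}$. A union bound shows that the condition fails with probability at most $\beta$.

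Therefore $\mathbb E_HU(\tau,\theta_2^H)\le U(\lambda,\tau)+2R\beta$. Averaging (3) completes the proof. ∎

### A.3. Proof of Proposition 4.5

Let $X=(u,a)$ and $Y=(v,b)$. Here $u,v\in\mathbb F_2^{n-1}$ and $a\in\mathbb F_2$ are uniform, and $b=a+u\cdot v+e$ with $e\sim\mathrm{Bernoulli}(\mu)$. This is a one-bit task with mutual information $I=1-H_2(\mu)$.

For a secret $s$, let $\theta_1^s$ replace $a$ by $a+u\cdot s$, and let $\theta_2^s$ replace $v$ by $v+s$. This profile preserves $p$. By (D) and (V), $U(\tau,\theta_2^s)\ge I-2\varepsilon$.

Given challenge samples $(u_t,c_t)$, draw $a_t,v_t$ uniformly and run the mechanism on the reports
$$(u_t,a_t),\qquad(v_t,\ a_t+u_t\cdot v_t+c_t).$$
LPN samples produce exactly the profile $(\tau,\theta_2^s)$. Uniform samples produce the profile in which agent 1 reports uniformly at random and agent 2 is honest. That profile earns at most $\varepsilon$ by (S).

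If payments $T$ lie in $[-R,R]$, accepting with probability $(T+R)/(2R)$ has advantage at least $(I-3\varepsilon)/(2R)$. This contradicts LPN. ∎

### A.4. Proofs of Corollary 4.6 and Proposition 4.7

*Corollary 4.6.* For the upper bound, apply Theorem 4.3 with accuracy $\varepsilon/2$ and $\pi$ sufficiently close to $p$.

For the lower bound, take $J=1$ in Theorem 4.4, so that $r\ge0.475n-1/2$. For large $n$, any $k\le2^Mn^2/250$ satisfies $k\le2^{M-1}r^2/24$, and
$$\beta=O(n^22^{-3n/16}).$$
Conditions (S) and (V) then force $1-3\varepsilon\le2\cdot2^{n/8}\beta=o(1)$, a contradiction. ∎

*Proposition 4.7.* Draw a uniformly random function $g:\{0,1\}^{n-1}\to\{0,1\}$. Let $X=(u,a)$ be uniform and let $Y=a\oplus g(u)$, padded with zeros. Each $g$ gives a one-bit task with $I(X;Y)=1$.

Average over $g$. Unless some $u$ repeats, which has probability at most $k^22^{-n}$, the honest peer's bits are uniform and independent of agent 1's reports. The same law arises when agent 1 reports uniformly at random. So (S) and (V) give $1/2\le2Rk^22^{-n}$. ∎

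### A.5. Proof of Theorem 5.1

Write $w(x)$ for the sequence of components of agent 1's tokens, and likewise $w(y)$ for agent 2. Then $w(X)=w(Y)$, and we denote its law by $P$. By Chebyshev's inequality, for each $\sigma>0$ there is a constant $c$ such that
$$\Pr\big[\,|\log P(w(X))+Cn|\le c\sqrt n\,\big]\ge1-\sigma.\tag{4}$$
If $C=0$, there is one component and we take $c=0$.

Let $\Psi(y)$ be the concatenation of the indicator vectors of the $n$ tokens of $y$, divided by $\sqrt n$. It is a unit vector. Define the explained variance
$$\mathcal E(\theta_1,\theta_2)=\mathbb E\big\|\mathbb E[\Psi(Y')\mid X']\big\|^2-\|\mathbb E\Psi(Y')\|^2.$$
By Jensen's inequality, $\mathcal E(\theta_1,\theta_2)\le\mathcal E(\tau,\theta_2)$. We first build an estimator that no profile can inflate and that is accurate whenever agent 1 is honest.

**Lemma A.5.** *For each fixed $\gamma\in(0,1)$ there is a statistic $\hat{\mathcal E}$ of $2^{Cn/2+O(\sqrt n)}$ tasks such that:*

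*(a) under every profile, $\hat{\mathcal E}\le\mathcal E+\gamma$ with probability at least $1-\gamma$;*

*(b) if $\theta_1=\tau$, then $\hat{\mathcal E}\ge\mathcal E-\gamma$ with probability at least $1-\gamma$.*

*If $C=0$, it uses polynomially many tasks and polynomial time.*

*Proof.* Put $\sigma=\gamma/15$, $Q=2^{Cn+c\sqrt n}$, and $\mathcal T=\{w:P(w)\ge1/Q\}$. By (4), $P(\mathcal T)\ge1-\sigma$. Sums over $w$ below range over $\mathcal T$, and matrix norms are Frobenius norms.

**Features.** Within each component, the token pair has maximal correlation at most some $\rho<1$. Otherwise, by compactness, nonconstant functions of the two tokens would agree on every edge of a connected graph. Fix $d\ge1$ with $\rho^{2d}\le\sigma$.

For each component, choose an orthonormal basis for functions of agent 1's token under its conditional law, containing the constant $1$. For $x$ with $w(x)=w$, let $\phi(x)$ list all products of these basis functions, one per position, with at most $d$ nonconstant factors. One entry of $\phi$ is $1$. Moreover,
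$$\mathbb E[\phi(X)\phi(X)^\top\mid w(X)=w]=\mathrm{Id},\qquad\|\phi(x)\|^2\le\Gamma=O(n^d).$$

For a pair of reports with $w=w(X')\in\mathcal T$, define vectors $\zeta,\xi$ with blocks indexed by $\mathcal T$. Only block $w$ is nonzero, and it equals
$$\zeta_w=\frac{\phi(X')\Psi(Y')^\top}{\sqrt{P(w)}},\qquad\xi_w=\frac{\phi(X')\phi(X')^\top}{\sqrt{P(w)}}.$$
Both vectors are zero if $w(X')\notin\mathcal T$. Let $\xi^0$ have blocks $\sqrt{P(w)}\,\mathrm{Id}$, and set
$$F=\|\mathbb E\zeta\|^2,\qquad A=\|\mathbb E\xi-\xi^0\|^2,\qquad f=\mathbb E[\Psi(Y')\mid X'].$$

**An honest agent.** Here $A=0$. Given $w$, conditional expectation from functions of $Y$ to functions of $X$ is a tensor product over positions. Each factor fixes constants and maps mean-zero functions to mean-zero functions, with norm at most $\rho$. It therefore shrinks the part of degree greater than $d$ by a factor at most $\rho^d$.

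The function $f$ is the image of $y\mapsto\mathbb E\Psi(\theta_2\circ y)$, which has norm at most one. So, given $w$, the part of $f$ outside the span of $\phi$ has squared norm at most $\sigma$. Parseval's identity and $P(\mathcal T)\ge1-\sigma$ give
$$F\ge\mathbb E\|f\|^2-2\sigma.\tag{5}$$

**An arbitrary agent.** Let $\mathbf 1_w$ indicate $w(X')=w$, and put
$$\Sigma_w=\frac{\mathbb E[\mathbf 1_w\phi(X')\phi(X')^\top]}{P(w)},\qquad\kappa_w=\|\Sigma_w-\mathrm{Id}\|.$$
Then $A=\sum_wP(w)\kappa_w^2$. The constant feature gives $\mathbb E\mathbf 1_w\le P(w)(1+\kappa_w)$. The operator norm of $\Sigma_w$ is at most $1+\kappa_w$. Applying Cauchy–Schwarz to each coordinate of $f$ gives
$$\|\mathbb E\zeta_w\|^2\le(1+\kappa_w)\,\mathbb E[\mathbf 1_w\|f\|^2].$$
Sum over $w$, using $\|f\|\le1$ and $\sum_wP(w)\kappa_w\le\sqrt A$:
$$F\le\mathbb E\|f\|^2+\sqrt A+A\le\mathbb E\|f\|^2+\sigma+2A/\sigma.\tag{6}$$
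The first inequality also shows $F\le2(1+A)$.

**Estimation.** Use two groups of $\ell=\lceil\Gamma^2\sqrt{2Q}/\sigma^5\rceil$ tasks. For each of $\zeta$, $\xi-\xi^0$, and $\Psi(Y')$, take the inner product of its two group averages. Call the results $\hat F$, $\hat A$, and $\hat F_0$.

For a vector with mean $\mu$ and covariance matrix $\Xi$, this inner product has mean $\|\mu\|^2$ and variance
$$2\mu^\top\Xi\mu/\ell+\|\Xi\|^2/\ell^2.$$
The second-moment matrices of $\zeta$ and $\xi$ dominate their covariances. They are block diagonal, and block $w$ has trace at most $\Gamma^2(1+\kappa_w)$. Since $P(w)\ge1/Q$,
$$\|\Xi\|^2\le\Gamma^4\sum_w(1+\kappa_w)^2\le2\Gamma^4Q(1+A).$$
The final bound also holds for $\Psi(Y')$, whose covariance has norm at most one.

In all three cases $\|\mu\|^2\le2(1+A)$, so each variance is at most $5\sigma^5(1+A)^2$. By Chebyshev's inequality, all three errors are at most $\sigma^2(1+A)$ with probability at least $1-15\sigma$.

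Set
$$\hat{\mathcal E}=\hat F-\hat F_0-3\hat A/\sigma.$$
On that event, $\hat{\mathcal E}$ is within $5\sigma(1+A)$ of its mean. By (6),
$$\hat{\mathcal E}\le\mathcal E+6\sigma+(5\sigma-1/\sigma)A\le\mathcal E+\gamma.$$
For an honest agent, (5) and $A=0$ give $\hat{\mathcal E}\ge\mathcal E-7\sigma$. If $C=0$, then $Q=1$ and all vectors have polynomial dimension. ∎

*Proof of the upper bound.* We convert explained variance into information. Let $(X_1,Y_1)\sim\nu$. For a finite-valued $W$ with $W-X_1-Y_1$ Markov, put
$$e(W)=\mathbb E\|P_{Y_1|W}-P_{Y_1}\|^2,\qquad e^*=e(X_1)>0.$$
Define $G(u)=\inf\{I(W;Y_1):e(W)\ge u\}$ for $u\le e^*$, and $G(u)=\iota$ for $u>e^*$.

The function $G$ is nondecreasing, takes values in $[0,\iota]$, and vanishes for $u\le0$. Time sharing makes it convex on $(-\infty,e^*]$, hence continuous below $e^*$. Also,
$$e^*-e(W)=\mathbb E\|P_{Y_1|X_1}-P_{Y_1|W}\|^2.$$
Uniform continuity of entropy then gives $G(u)\to\iota=G(e^*)$ as $u\uparrow e^*$. So $G$ is uniformly continuous on $\mathbb R$.

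Choose $\gamma$ such that $G(u+\gamma)-G(u)+\gamma\iota\le\varepsilon/4$ for all $u$, and pay $nG(\hat{\mathcal E})$. Lemma A.5 gives
$$U(\theta_1,\theta_2)\le nG(\mathcal E(\theta_1,\theta_2))+\varepsilon n/4,$$
$$U(\tau,\theta_2)\ge nG(\mathcal E(\tau,\theta_2))-\varepsilon n/4.$$
Monotonicity gives (D), and $\mathcal E(\tau,\tau)=e^*$ gives (V).

For (S), note that $X'-X_j-Y_j$ is Markov at every position $j$. Let $e_j\le e^*$ be the corresponding value of $e(X')$. The average of the $e_j$ is $\mathcal E(\theta_1,\tau)$. Independence of the $Y_j$ and convexity give
$$I(X';Y)\ge\sum_jI(X';Y_j)\ge\sum_jG(e_j)\ge nG(\mathcal E(\theta_1,\tau)).$$
All three conditions hold with error $\varepsilon n/2$. The remaining slack lets us replace $G$ by a fixed piecewise linear approximation, so the payment takes polynomial time when $C=0$.

*Proof of the lower bound.* Choose $\sigma\in(0,1)$ with $\sigma\log|\mathcal A|<\iota-3\varepsilon$. Call $w$ light if $P(w)\le2^{-Cn+c\sqrt n}$. By (4), a task is light with probability at least $1-\sigma$.

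For each light $w$, independently draw a pair $(x^w,y^w)$ from $p$ conditioned on being light. Define three strategies, all truthful on tasks that are not light. On a light task with component sequence $w$:

- $\theta_1$ reports $x^w$;
- $\theta_2$ reports $y^w$;
- $\lambda$ reports a fresh sample of $X$ conditioned on being light.

Conditioning on whether the task is light shows that $I(\lambda\circ X;Y)\le1+\sigma n\log|\mathcal A|$.

Some light $w$ repeats with probability at most $\beta=k^22^{-Cn+c\sqrt n}$. Otherwise every table entry used is a fresh sample. After averaging over the table, the reports under $(\theta_1,\theta_2)$ are therefore within total variation $\beta$ of those under $(\tau,\tau)$. Likewise, the reports under $(\tau,\theta_2)$ are within $\beta$ of those under $(\lambda,\tau)$.

With $R=2^{\sqrt n}$, conditions (V), (D), and (S) give, in turn,
$$
\begin{aligned}
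(\iota-\varepsilon)n&\le\mathbb EU(\theta_1,\theta_2)+2R\beta\\
&\le U(\lambda,\tau)+\varepsilon n+4R\beta\\
&\le1+\sigma n\log|\mathcal A|+2\varepsilon n+4R\beta.
\end{aligned}
$$
For large $n$ this forces $4R\beta\ge1$. Hence $\log k\ge Cn/2-O(\sqrt n)$. ∎
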